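# Finding Global Minima of Fixed-Rank Non-negative Matrix Factorization in Smoothed Polynomial Time Above a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On noisy data, guarantees for Non-negative Matrix Factorization (NMF) usually stop at stationarity or approximate optimality, and the exact problem is strongly NP-hard already at rank two. We show that the exact optimum can be computed when it stands above the tail of the spectrum of the data. Fix the rank $r$ and an integer $\rho\ge r$, and let the $n\times m$ matrix $V$ have independent entries with arbitrary bounded densities. We prove: a) *Landscape*: with high probability, the stationary points with $\sigma_r(WH)\ge\sigma_\rho(V)$, saddles included, have only polynomially many zero patterns and loss values; b) *Global Optimality*: with high probability, these points can be listed, up to a loss-preserving equivalence, in polynomial time in the real-number model. This gives an *exact global minimizer* whenever one satisfies the inequality; c) *Sharpness*: if the inequality is relaxed by a factor $1-n^{-1/2}$, the rank-two problem encodes CLIQUE. The polynomials are in $n$, $m$, and the density bound times a bound on $\|V\|_F$. In particular, at every fixed rank the maximum-likelihood NMF under Gaussian noise can be computed exactly, with high probability and without separability, once the $r$-th singular value of the signal exceeds a constant multiple of the spectral norm of the noise.

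## 1 Introduction

Non-negative Matrix Factorization approximates an $n\times m$ data matrix $V$ by a product of two non-negative matrices of small inner dimension $r$:

$$\mathrm{OPT}=\min_{W\in\mathbb R_+^{n\times r},\,H\in\mathbb R_+^{r\times m}}F(W,H),\qquad F(W,H):=\|V-WH\|_F^2. \tag{NMF}$$

In applications $V$ is non-negative, although our positive results do not need this.

The problem is NP-hard (Vavasis, 2009), and strongly so even for $r=2$ (Vandaele, 2026). The optimization literature has therefore aimed at first-order stationary points (FOSPs), as in Lin (2007), and more recently at second-order stationary points (SOSPs). Our starting point is the work of Anonymous (2027); see also Panageas et al. (2020). They show that fixing the sum of all entries of $W$ and $H$ at a large value makes the domain compact and creates no new SOSPs. This allows them to apply the saddle-avoiding methods of Panageas et al. (2019) and Lu et al. (2020).

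One avoids saddles in the hope of reaching a good factorization. Second-order stationarity, however, is a local property, and it does not tell us whether a better factorization exists elsewhere.

### 1.1 Main Result: Exact Global Optimality for Noisy NMF

We address the question behind saddle avoidance:

*How many stationary points compete with the global minimum of NMF on noisy data? Can all of them be avoided in polynomial time?*

**Known global guarantees do not reach noisy optima.** For fixed $r$, a factorization with *zero* error can be found in polynomial time if it exists (Arora et al., 2016; Moitra, 2013). These algorithms use that the factors lie in the row and column spaces of a low-rank matrix, or are piecewise linear images of them. With noise, $V$ has full rank and this reduction is lost. To our knowledge, polynomial-time algorithms for an exact minimizer with positive error were known only when a truncated SVD of $V$ itself has a non-negative factorization, as happens for $r=1$ and $V\ge0$. Appendix A.2 gives a fuller comparison.

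**Theoretical Results (Informal).** Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We say that $(W,H)$ has *level at most* $\rho$ if
$$\sigma_r(WH)\ge\sigma_\rho(V).$$
Let $r$ and $\rho$ be fixed, and let $V$ have independent entries of bounded density.

- (Landscape) With high probability, the FOSPs of level at most $\rho$ fall into polynomially many classes, each with one zero pattern and one loss value. See Theorem 1.
- (Global Optimality) With high probability, a point of each class can be computed exactly in polynomial time. If a global minimizer has level at most $\rho$, the best of these points is a global minimizer. See Theorems 1 and 3.
- (Sharpness) At rank two, perturbed instances whose minimizers miss the threshold by a factor $1-n^{-1/2}$ are as hard as CLIQUE. See Theorem 1.

The level condition holds whenever non-negativity costs little. Let $\mathrm{SVD}_r=\sum_{j>r}\sigma_j(V)^2$ be the best unconstrained error. Every factorization whose loss is at most
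$$F_\rho:=\mathrm{SVD}_r+\big(\sigma_r(V)-\sigma_\rho(V)\big)^2 \tag{1}$$
has level at most $\rho$. We assume nothing about separability, sparsity or uniqueness of the factors.

## 2 Main Idea: Freeze a Few Statistics and Count Zero Patterns

Split the data as $V=B+E$, where $B$ has low rank and $E$ has small spectral norm. Then
$$\tfrac12\nabla F(W,H)=\big(W\,HH^\top-EH^\top-BH^\top,\ \ W^\top W\,H-W^\top E-W^\top B\big). \tag{2}$$
The four matrices $W^\top W$, $HH^\top$, $BH^\top$ and $W^\top B$ are described by a number of parameters that does not depend on $n$ or $m$.

**Frozen Formulation.** Replace these four matrices by constants $G,K,S,T$. The right side of (2) becomes the gradient of a quadratic program:

$$\min_{W,H\ge0}\ \tfrac12\operatorname{tr}(WKW^\top)+\tfrac12\operatorname{tr}(H^\top GH)-\langle E,WH\rangle-\langle S,W\rangle-\langle T,H\rangle. \tag{Frozen-NMF}$$

**Analysis: From Convexity to Exactness.** We first show that a FOSP with $\sigma_r(WH)>\|E\|$ is the unique solution of a *strongly convex* instance of (Frozen-NMF). A grid over the parameters therefore approximates all such FOSPs at once.

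For an exact answer we also need the zero pattern. This is the main obstacle, since even a one-parameter family of convex quadratic programs can run through exponentially many patterns (Mairal & Yu, 2012). We choose the splitting so that $r$ rows and $r$ columns of $V$ enter only the linear terms $S$ and $T$. Their randomness leaves very few coordinates undecided at each grid point, so we can try all the possibilities. Once the pattern is known, stationarity is a polynomial system in a constant number of variables.

We call $V$ **$\phi$-smooth** if its entries are independent and each has a density bounded by $\phi$. This is the model of Beier & Vöcking (2006). It includes any fixed matrix plus independent Gaussian or uniform noise. Two FOSPs are *equivalent* if they are joined by a path of FOSPs with constant zero pattern and constant loss.

**Theorem 1.** *Let $1\le r\le\rho\le\min(n,m)$.*

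1. ***Case 1 (at or above the threshold).*** *Let $V$ be $\phi$-smooth, let $M>0$ and $\beta\in(0,1)$, and put $\Lambda=(n+m)(1+\phi M)/\beta$. Given $V,r,\rho,\phi,M,\beta$, Algorithm 1 runs in time $\Lambda^{O(r^2\rho)}$ in the real-number model. The probability that $\|V\|_F\le M$ and the algorithm reports failure is at most $\beta$. Whenever it does not report failure, it returns a list of exact FOSPs of* (NMF) *with the following properties.*
   - ***(Part I)*** *Every FOSP with $\sigma_r(WH)\ge\sigma_\rho(V)$ is equivalent to a point on the list. In particular, these FOSPs have at most $\Lambda^{O(r^2\rho)}$ zero patterns and loss values.*
   - ***(Part II)*** *If some global minimizer satisfies $\sigma_r(WH)\ge\sigma_\rho(V)$, then a listed point of least loss is an exact global minimizer.*

   *For Gaussian entries, the exponent $O(r^2\rho)$ improves to $O(r\rho)$.*

2. ***Case 2 (just below the threshold).*** *Let $r=2$. From any graph on $n-1\ge2$ vertices, one can construct in polynomial time a $\phi$-smooth non-negative $n\times n$ matrix $V$ with $\phi\|V\|_F\le n^{O(1)}$. For every outcome of $V$, all global minimizers satisfy $\sigma_2(WH)\ge(1-n^{-1/2})\,\sigma_2(V)$, and $\mathrm{OPT}$ determines the clique number of the graph.*

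**Remark 1 (On the Choice of $\rho$).** A larger $\rho$ covers more of the landscape and costs more time. The choice $\rho=r+1$ suffices for a rank-$r$ signal that dominates the noise (Theorem 3). Since $\sigma_\rho(V)\le\|V\|_F/\sqrt\rho$, Part II also applies whenever an optimum has $\sigma_r(WH)\ge\|V\|_F/\sqrt\rho$, whatever the spectrum of $V$. By Case 2, extending Part II to the condition $\sigma_r(WH)\ge(1-n^{-1/2})\sigma_\rho(V)$ would solve CLIQUE in randomized polynomial time in the same model.

**Remark 2 (On the Model).** We count arithmetic operations and comparisons on real numbers, and treat an SVD as a polynomial-time primitive. Exact points are returned as rational functions of a root of a univariate polynomial. We do not analyze bit complexity.

**Consequences for NMF.** Theorem 3 derives three results from Case 1.

1. **Certified optimality:** the algorithm decides whether $\mathrm{OPT}\le F_\rho$, and if so returns a global minimizer.
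2. **Exact maximum likelihood:** under Gaussian noise and a strong enough signal, the exponent is $O(r^2)$. This is the order that Moitra (2013) obtains without noise.
3. **Deterministic data:** if $\mathrm{OPT}<F_\rho$, we obtain an exact global minimizer for an arbitrarily close matrix.

## 3 Motivating Example in Rank One: Crossing the Threshold

Let $r=1$, $n=m\ge3$ and $V=I+t\,\mathbf 1\mathbf 1^\top$. Scale a FOSP with $wh^\top\ne0$ so that $|w|^2=|h|^2=s$; then $s=\sigma_1(wh^\top)$. Stationarity reads
$$s\,w=(Vh)_+,\qquad s\,h=(V^\top w)_+ .$$
There are three regimes.

- **Case $t>0$.** Both vectors are positive singular vectors of $V$, so $w=h\propto\mathbf 1$ and $s=1+tn$. This point has level 1. With $E=I-\mathbf 1\mathbf 1^\top/n$, the quadratic part of (Frozen-NMF) is $\frac s2|w|^2+\frac s2|h|^2-w^\top Eh$. It is strongly convex because $s>1=\|E\|$.
- **Case $t=0$.** Every non-negative unit vector $w=h$ gives a FOSP of level 1. There are $2^n-1$ zero patterns, so Part I fails without randomness.
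- **Case $-1/n<t<0$.** Every non-empty $\Sigma\subseteq[n]$ gives a FOSP $w=h\propto\mathbf 1_\Sigma$, with $s=1+t|\Sigma|$. These points survive small perturbations, because $s$ is a simple singular value of $V_{\Sigma\Sigma}$ and $Vh$ is strictly negative outside $\Sigma$. For small $|t|$ they lie just below $\sigma_1(V)=\dots=\sigma_{n-1}(V)=1$.

Thus exponentially many FOSPs can lie immediately below the threshold. The last matrix has negative entries. Case 2 of Theorem 1 shows that non-negative data are also hard just below the threshold when $r=2$.

## 4 Relating NMF to Frozen-NMF: The Structure Behind Theorem 1

**Notation.** Subscripts select rows and superscripts select columns, as in $H_k$, $W^k$, $W_I$ and $H^J$. We write $\|\cdot\|$ for the spectral norm and set $\sigma_j(V)=0$ for $j>\min(n,m)$. A pair $z=(W,H)$ is a vector in $\mathbb R^N$, where $N=(n+m)r$, with coordinates $z_a$ and Euclidean norm $|z|$. The objective of (Frozen-NMF) is $\frac12\langle z,Qz\rangle-\langle b,z\rangle$, where
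$$Q(W,H)=(WK-EH^\top,\ GH-W^\top E),\qquad b=(S,T).$$
The matrices $G$ and $K$ are always symmetric, and hence so is $Q$.

**Definition 4.1 (FOSPs).** *A point $z$ is a FOSP if $z\ge0$, $\nabla F(z)\ge0$ and $\langle z,\nabla F(z)\rangle=0$.*

**Definition 4.2 (Balance).** *A pair is balanced if $|W^k|=|H_k|$ for all $k$.*

If $WH$ has rank $r$, a positive diagonal rescaling turns a FOSP into an equivalent balanced one with the same product.

**Normalization.** Divide $V$ by $M\sqrt r$, and from now on write $\phi$ for the new density bound $\max(1,\phi M\sqrt r)$. The event that the original matrix has Frobenius norm at most $M$ becomes
$$\mathcal B=\{\|V\|_F\le r^{-1/2}\}.$$

**Claim 4.3.** *On $\mathcal B$, every balanced FOSP has $\|W\|_F=\|H\|_F\le1$.*

*Proof.* Complementarity gives $\langle V-WH,WH\rangle=0$, so $\|WH\|_F\le\|V\|_F$. By non-negativity and balance,
$$\|WH\|_F^2=\sum_{k,l}\langle W^k,W^l\rangle\langle H_k,H_l\rangle\ge\sum_k|W^k|^4\ge\|W\|_F^4/r.\qquad\square$$

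The displayed inequality also shows that balanced pairs of bounded loss form a compact set. So (NMF) has a global minimizer, which is necessarily a FOSP.

### 4.1 FOSPs Above the Threshold Solve Convex Programs

**Theorem 2.** *Let $V=B+E$, and let $z^*=(W^*,H^*)$ be a FOSP with $s:=\sigma_r(W^*H^*)>\|E\|$. Put*
$$G=W^{*\top}W^*,\quad K=H^*H^{*\top},\quad S=BH^{*\top},\quad T=W^{*\top}B .$$

1. *$Q$ is positive definite, and $z^*$ is the unique solution of* (Frozen-NMF).
2. *$z^*$ is the unique global minimizer of* (NMF) *under the extra constraints $W^\top W=G$, $HH^\top=K$, $BH^\top=S$ and $W^\top B=T$.*
3. *If $\|W^*\|,\|H^*\|\le1$, all eigenvalues of $Q$ lie in $[\,s(s-\|E\|),\,2\,]$.*

*Proof.* By the polar decompositions of $W^*$ and $H^*$, the non-zero singular values of $W^*H^*$ are those of $G^{1/2}K^{1/2}$. Hence $G$ and $K$ are invertible, and $\|K^{-1/2}G^{-1/2}\|=1/s$.

Take any $z=(W,H)\in\mathbb R^N$, and put $x=\|WK^{1/2}\|_F$ and $y=\|G^{1/2}H\|_F$. Writing $WH=(WK^{1/2})(K^{-1/2}G^{-1/2})(G^{1/2}H)$ gives $|\langle E,WH\rangle|\le\|E\|\,xy/s$. Therefore
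$$\langle z,Qz\rangle=x^2+y^2-2\langle E,WH\rangle\ge\Big(1-\frac{\|E\|}{s}\Big)(x^2+y^2), \tag{3}$$
so $Q$ is positive definite. By (2), $Qz^*-b=\frac12\nabla F(z^*)$. Thus $z^*$ satisfies the KKT conditions of a strongly convex program, which proves item 1.

Under the extra constraints, $\operatorname{tr}(WKW^\top)$, $\operatorname{tr}(H^\top GH)$ and $\|WH\|_F^2$ all equal $\langle G,K\rangle$. Moreover,
$$\langle T,H\rangle=\langle B,WH\rangle=\langle S,W\rangle=\langle W^\top B,H^*\rangle=\langle T,H^*\rangle$$
is constant. So $F$ differs from twice the frozen objective by a constant, which proves item 2.

For item 3, $\sigma_r(W^*)\ge s/\|H^*\|\ge s$, and likewise for $H^*$. Hence $s^2|z|^2\le x^2+y^2\le|z|^2$. The lower bound follows from (3), and the upper bound from $\langle z,Qz\rangle\le2(x^2+y^2)$. $\square$

### 4.2 Choice of the Frozen Statistics

Let $\nu=r$ in general, and $\nu=1$ for Gaussian entries. We use four non-random parameters:
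$$\gamma=\frac{\beta}{8\phi\, n\sqrt{nm}},\qquad \Phi=\frac{2\phi\sqrt N}{\gamma},\qquad \eta=\frac1{24N^{3/2}(4\Phi)^{\nu}},\qquad h=\Big\lceil\frac{72\rho N}{\eta\gamma^2}\Big\rceil^{-1}. \tag{4}$$
They will be a singular value gap, a density bound, an accuracy and a grid width. Note that $1/\gamma\le\Lambda^{O(1)}$ and $1/h\le\Lambda^{O(\nu)}$.

Fix *pivots* $I\subseteq[n]$ and $J\subseteq[m]$, each of size $r$. Let $V'$ be $V$ with the rows in $I$ and the columns in $J$ set to zero. Truncate its SVD at rank $\rho$:
$$V'=AC^\top+E,\qquad B:=V-E=(V-V')+AC^\top .$$
Here $A$ is $n\times\rho$, and $C$ is $m\times\rho$ with orthonormal columns. Zeroing rows and columns does not increase singular values, so
$$\|E\|=\sigma_{\rho+1}(V')\le\sigma_{\rho+1}(V). \tag{5}$$
On $\mathcal B$ we have $\|A\|\le1$ and $\|B\|\le2$. The matrices $A$, $C$ and $E$ do not depend on the pivot rows and columns of $V$.

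The *signature* of $z=(W,H)$ is
$$\theta(z)=\big(W^\top W,\ HH^\top,\ W_I,\ H^J,\ W^\top A,\ HC,\ (BH^\top)_I,\ (W^\top B)^J\big).$$
It has $\kappa=5r^2+r+2r\rho\le8r\rho$ free entries. Conversely, any $\theta=(G,K,P,R,Y,Z,S_0,T_0)\in\mathbb R^\kappa$ defines an instance of (Frozen-NMF). Its operator $Q_\theta$ is built from $G$, $K$ and $E$. Its linear term $b_\theta=(S,T)$ is
$$\begin{aligned}S_i&=V_{i,J}R^\top+A_iZ^\top\quad(i\notin I),& S_I&=S_0,\\ T^j&=P^\top V_{I,j}+YC_j^\top\quad(j\notin J),& T^J&=T_0.\end{aligned} \tag{6}$$
Both $Q_\theta$ and $b_\theta$ are affine in $\theta$. By construction $b_{\theta(z)}=(BH^\top,W^\top B)$, so (2) becomes
$$\tfrac12\nabla F(z)=Q_{\theta(z)}z-b_{\theta(z)}. \tag{7}$$

**Definition 4.4 (Admissible triples).** *A triple $(I,J,\theta)$ with $\theta\in h\mathbb Z^\kappa\cap[-2,2]^\kappa$ is admissible if the eigenvalues of $Q_\theta$ lie in $[\gamma^2/2,\,3]$ and the singular values of $P$ and $R$ lie in $[\gamma/(2\sqrt N),\,2]$.*

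For an admissible triple, let $z_\theta$ solve (Frozen-NMF), and put
$$g_\theta=Q_\theta z_\theta-b_\theta,\qquad u_\theta=z_\theta-g_\theta .$$
By complementarity, $z_\theta$ and $g_\theta$ are the positive and negative parts of $u_\theta$. The signs of $u_\theta$ thus determine the zero pattern.

**Lemma 4.5.** *Assume $\mathcal B$ and $\sigma_\rho(V)-\sigma_{\rho+1}(V)\ge\gamma$. Let $z^*$ be a balanced FOSP of level at most $\rho$, and put $u^*=z^*-\frac12\nabla F(z^*)$. Then there is an admissible triple $(I,J,\theta)$ such that $|u_\theta-u^*|\le\eta$ and, for these pivots, $Q_{\theta(z^*)}$ is positive definite.*

The proof rounds $\theta(z^*)$ to the grid and appears in Appendix A.3.1.

### 4.3 Few Coordinates Are Undecided

For an admissible triple, define the *undecided set* $D_\theta=\{a:|(u_\theta)_a|\le3\eta\}$. We show that a set of coordinates can be undecided only if the corresponding entries of $b$ are almost determined by the other entries.

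**Claim 4.6.** *Fix a positive definite $Q$ with $\|Q\|\le3$ and a set $D\subseteq[N]$. There is a continuous map $c:\mathbb R^{D^c}\to\mathbb R^D$ with the following property. Let $z$ minimize $\frac12\langle z,Qz\rangle-\langle b,z\rangle$ over $z\ge0$, and let $g=Qz-b$. If $z_a,g_a\le\epsilon$ for all $a\in D$, then*
$$|b_a-c_a(b_{D^c})|\le4\sqrt N\epsilon\qquad\text{for all }a\in D.$$

*Proof.* Let $z^\circ$ be the minimizer under the additional constraint $z_D=0$. It depends only on $b_{D^c}$, and continuously so by strong convexity. Put $c=(Qz^\circ)_D$ and $y=z-z^\circ$.

Both $z$ and $z^\circ$ satisfy the KKT conditions in the coordinates of $D^c$. This gives $\langle (Qy)_{D^c},y_{D^c}\rangle\le0$. Since $y_D=z_D$,
$$\tfrac13|Qy|^2\le\langle y,Qy\rangle\le\langle(Qy)_D,z_D\rangle\le|Qy|\sqrt N\epsilon .$$
So $|Qy|\le3\sqrt N\epsilon$. The claim follows from $b_a-c_a=(Qy)_a-g_a$. $\square$

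**Lemma 4.7.** *For all pivots $I,J$ and every grid point $\theta$,*
$$\mathbb E\big[\,2^{|D_\theta|}\ ;\ \mathcal B\text{ holds and }(I,J,\theta)\text{ is admissible}\,\big]\le3\cdot4^{r^2}.$$

*Proof.* Condition on all entries of $V$ outside $(I^c\times J)\cup(I\times J^c)$. This fixes $A$, $C$, $E$ and $Q_\theta$, and hence decides admissibility. Assume that the triple is admissible.

Call the $2r^2$ coordinates of $W_I$ and $H^J$ the pivot coordinates. By (6), $b_\theta$ is constant on them. Its other coordinates form blocks of length $r$, one for each $i\notin I$ and one for each $j\notin J$. Each block is a constant vector plus $Rv$ or $P^\top v$, where $v$ consists of $r$ entries of $V$. Different blocks use different entries, so the blocks are independent.

By admissibility, each block has density at most $\phi^r(2\sqrt N/\gamma)^r=\Phi^r$. On $\mathcal B$ we have $|v|\le1$, so each coordinate of a block lies in a fixed interval of length 4.

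Fix a set $D$ of $d$ non-pivot coordinates. We claim that
$$\Pr[\,\mathcal B\text{ and }D\subseteq D_\theta\,]\le N^{-d}. \tag{8}$$
Apply Claim 4.6 with $\epsilon=3\eta$. If $D\subseteq D_\theta$, then $b_D$ lies in a cube that is determined by $b_{D^c}$ and has side
$$\lambda=24\sqrt N\eta=\frac1{N(4\Phi)^\nu}.$$

*General densities.* Suppose that $D$ meets $t\le d$ blocks, and condition on all other blocks. By Fubini's theorem, the event in (8) confines the remaining $rt$ coordinates to a set of volume at most $4^{rt-d}\lambda^d$. Their joint density is at most $\Phi^{rt}$. Since $\Phi\ge1$, the probability is at most $((4\Phi)^r\lambda)^d=N^{-d}$.

*Gaussian entries.* Every entry has variance at least $1/(2\pi\phi^2)$. So the non-pivot part of $b_\theta$ is Gaussian, and its covariance has all eigenvalues at least $1/(2\pi\Phi^2)$. The conditional covariance of $b_D$ given $b_{D^c}$ is a Schur complement and obeys the same bound. The conditional density is therefore at most $\Phi^d$, and the probability is at most $(\Phi\lambda)^d\le N^{-d}$.

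This proves (8). Now $2^{|D_\theta|}$ is the number of subsets of $D_\theta$. Summing (8) over $D$ and allowing any subset of the pivot coordinates bounds the expectation by $2^{2r^2}(1+1/N)^N\le3\cdot4^{r^2}$. $\square$

## 5 Assembling the Pieces: Stationary Points Listed, Global Minimum Found

Theorem 1 assumes no gap between consecutive singular values, because the randomness provides one. The following lemma is proved in Appendix A.3.2.

**Lemma 5.1.** *For a $\phi$-smooth $V$, $\Pr[\sigma_\rho(V)-\sigma_{\rho+1}(V)<\gamma]\le4\gamma\phi\,n\sqrt{nm}=\beta/2$.*

Put $L=3\cdot4^{r^2}(nm)^r(4/h+1)^\kappa=\Lambda^{O(\nu r\rho)}$.

> **Algorithm 1 (Freeze, Branch, Solve)**
>
> 1. Report failure unless $\mathcal B$ holds and $\sigma_\rho(V)-\sigma_{\rho+1}(V)\ge\gamma$.
> 2. For each admissible triple $(I,J,\theta)$, compute $\hat u$ with $|\hat u-u_\theta|\le\eta$. Put $\Sigma_+=\{a:\hat u_a>2\eta\}$ and $\hat D=\{a:|\hat u_a|\le2\eta\}$.
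> 3. Report failure if the sum of $2^{|\hat D|}$ over all admissible triples exceeds $2L/\beta$. Otherwise, for each triple, form all *candidates* $(I,J,\Sigma)$ with $\Sigma\neq\emptyset$ and $\Sigma_+\subseteq\Sigma\subseteq\Sigma_+\cup\hat D$.
> 4. For each candidate, treat $\vartheta\in\mathbb R^\kappa$ as an unknown and put $\Delta(\vartheta)=\det (Q_\vartheta)_{\Sigma\Sigma}$. Define $\zeta(\vartheta)\in\mathbb R^N$ to be $(Q_\vartheta)_{\Sigma\Sigma}^{-1}(b_\vartheta)_\Sigma$ on $\Sigma$ and zero elsewhere. Using Fact A.1, compute a point $\vartheta$ in every cell of the polynomials
> $$\Delta,\qquad \Delta\cdot\zeta_a\quad(a\in\Sigma),\qquad \Delta^3\cdot\partial_aF(\zeta)\quad(a\in[N]).$$
> 5. Return those points $\zeta(\vartheta)$ that are defined and are FOSPs, sorted by loss.

*Proof of Theorem 1, Case 1.*

**Failure probability.** On $\mathcal B$, Step 1 fails only on the event of Lemma 5.1. Since $\hat D\subseteq D_\theta$, Lemma 4.7 shows that the sum in Step 3, restricted to $\mathcal B$, has expectation at most $L$. By Markov's inequality, Step 3 fails with probability at most $\beta/2$. The total is at most $\beta$.

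**Running time.** There are at most $L$ triples. In Step 2, iterate $z\leftarrow(z-\frac13(Q_\theta z-b_\theta))_+$ from zero. This map contracts by a factor $1-\gamma^2/6$. Its fixed point satisfies $|z_\theta|\le2|b_\theta|/\gamma^2=O(\rho/\gamma^2)$. After $O(\gamma^{-2}\log(\rho/(\gamma\eta)))$ steps the iterate is within $\eta/4$ of $z_\theta$, and then $\hat u=z-(Q_\theta z-b_\theta)$ is accurate enough.

Step 4 treats at most $2L/\beta$ candidates. By Cramer's rule, each gives at most $2N+1$ polynomials of degree at most $3N$ in $\kappa$ variables. Their coefficients can be found by interpolation, and their cells sampled, in time $N^{O(\kappa)}$. The total time, including sorting, is $\Lambda^{O(\nu r\rho)}$.

**Part I.** Let $z^*$ be a FOSP of level at most $\rho$. Its product has rank $r$ because $\sigma_\rho(V)\ge\gamma$, so we may assume that it is balanced. Its support is $\Sigma=\{a:u^*_a>0\}$. For the triple of Lemma 4.5 we have $|\hat u-u^*|\le2\eta$. Hence $\Sigma_+\subseteq\Sigma\subseteq\Sigma_+\cup\hat D$, and $(I,J,\Sigma)$ is a candidate.

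Let $\vartheta^*=\theta(z^*)$. Since $Q_{\vartheta^*}$ is positive definite, $\Delta(\vartheta^*)\ne0$. The gradient of $F$ at $z^*$ vanishes on $\Sigma$, so (7) gives $\zeta(\vartheta^*)=z^*$.

Step 4 finds a point in the cell of $\vartheta^*$. Join it to $\vartheta^*$ by a piecewise smooth path inside the cell. The signs of all the polynomials are constant there, so $\zeta$ remains a FOSP with support $\Sigma$ along the path. The derivative of the loss along the path is $\sum_a\partial_aF(\zeta)\,\dot\zeta_a$. It vanishes because $\partial_aF=0$ on $\Sigma$ and $\zeta_a\equiv0$ outside $\Sigma$. Thus $z^*$ is equivalent to a listed point.

**Part II.** A global minimizer of level at most $\rho$ is a FOSP. By Part I, some listed point has the same loss, and all listed points are feasible. $\square$

Case 2 is proved in Appendix A.3.3. We close with conditions on the data under which Part II applies. They are stated for the original, unnormalized $V$ and proved in Appendix A.3.4.

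**Theorem 3.** *Let $F_\rho$ be as in (1).*

1. ***(Certificate)*** *Suppose that Algorithm 1 does not report failure. Its list contains a point of loss at most $F_\rho$ if and only if $\mathrm{OPT}\le F_\rho$. In that case its best point is a global minimizer.*
2. ***(Maximum likelihood)*** *Let $r<\min(n,m)$ and $V=W_0H_0+\Xi$, where $W_0,H_0\ge0$ have inner dimension $r$ and $\Xi$ has independent $\mathcal N(0,\tau^2)$ entries. Suppose that*
$$\sigma_r(W_0H_0)\ge2\,(2+\sqrt{2r})\,\tau\,(\sqrt n+\sqrt m).$$
*Given $\tau$ and a bound $M_0\ge\|W_0H_0\|_F$, an exact global minimizer is found in time $\big((n+m)(1+M_0/\tau)/\beta\big)^{O(r^2)}$, with probability at least $1-\beta-e^{-(n+m)/2}$.*
3. ***(Deterministic data)*** *Let $V$ be a fixed matrix with $\|V\|_F=1$ and $\mathrm{OPT}\le F_\rho-9\epsilon$, where $0<\epsilon\le1$. In time $((n+m)/(\epsilon\beta))^{O(r^2\rho)}$, with probability at least $1-\beta$, one finds a matrix $\tilde V\ge V$ with $\|\tilde V-V\|_F\le\epsilon$ and an exact global minimizer for $\tilde V$. This minimizer satisfies $\|V-WH\|_F\le\sqrt{\mathrm{OPT}}+2\epsilon$.*

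## Conclusion

One added constraint makes the domain of NMF compact. We have shown that $O(r\rho)$ frozen statistics make the problem convex at every stationary point above the tail of the spectrum, and that noise leaves few zero patterns to examine. For fixed $r$ and $\rho$, this yields exact global minimizers in smoothed polynomial time whenever one satisfies $\sigma_r(WH)\ge\sigma_\rho(V)$. At rank two, this condition cannot be relaxed by any constant factor unless CLIQUE is easy.

The exponents are too large for practical use, and we give no optimality guarantee when all global minimizers lie below the threshold. It remains open whether a local method such as multiplicative weights reaches the same optimum with polynomially many restarts.

## References

Anonymous. Avoiding saddle points in non-negative matrix factorization via simplex constraints. Submission to *ICLR*, 2027.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization—provably. *SIAM J. Computing*, 45(4), 2016.

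M. Asteris, D. Papailiopoulos, and A. G. Dimakis. Orthogonal NMF through subspace exploration. *NeurIPS*, 2015.

A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10, 1993.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35(4), 2006.

A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, and D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261, 1997.

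D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14, 2005.

N.-D. Ho, P. Van Dooren, and V. D. Blondel. Descent methods for nonnegative matrix factorization. In *Numerical Linear Algebra in Signals, Systems and Control*. Springer, 2011.

C.-J. Lin. Projected gradient methods for nonnegative matrix factorization. *Neural Computation*, 19(10), 2007.

S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong. Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems. *NeurIPS*, 2020.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly J. Mathematics*, 11, 1960.

A. Moitra. An almost optimal algorithm for computing nonnegative rank. *SODA*, 2013.

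H. Nguyen, T. Tao, and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probability Theory and Related Fields*, 167, 2017.

I. Panageas, G. Piliouras, and X. Wang. Multiplicative weights updates as a distributed constrained optimization algorithm: convergence to second-order stationary points almost always. *ICML*, 2019.

I. Panageas, S. Skoulakis, A. Varvitsiotis, and X. Wang. Convergence to second-order stationarity for non-negative matrix factorization: provably and concurrently. arXiv:2002.11323, 2020.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Computation*, 13, 1992.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

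S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optimization*, 20, 2009.

R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.

## A Appendix

**Organization of the Appendix.** Section A.1 states the results that we quote, Section A.2 discusses earlier work, and Section A.3 contains the remaining proofs.

### A.1 Quoted Results

A *cell* of a family of real polynomials is a connected component of a set obtained by prescribing the sign ($+$, $0$ or $-$) of each polynomial.

**Fact A.1** (Renegar, 1992; Basu et al., 2006). *Given $q$ polynomials of degree at most $d\ge2$ in $\kappa$ variables, one can compute a point in each cell, together with the signs of the polynomials there, in $(qd)^{O(\kappa)}$ arithmetic operations and comparisons. The points are represented as in Remark 2. Values of rational functions of degree $O(d)$ at two such points can be compared within the same bound. Any two points of a cell are joined inside it by a continuous path that is smooth except at finitely many points.*

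**Fact A.2** (Mirsky, 1960). *$\|V-X\|_F^2\ge\sum_j(\sigma_j(V)-\sigma_j(X))^2$. In particular,*
$$F(W,H)\ge\mathrm{SVD}_r+\big(\sigma_r(V)-\sigma_r(WH)\big)^2. \tag{9}$$

**Fact A.3** (Davidson & Szarek, 2001). *If $\Xi$ is $n\times m$ with independent $\mathcal N(0,\tau^2)$ entries, then $\Pr[\|\Xi\|>\tau(\sqrt n+\sqrt m+t)]\le e^{-t^2/2}$ for all $t>0$.*

**Fact A.4** (Vandaele, 2026, Lemma 4 and Proposition 1). *Consider a graph with $p\ge2$ vertices, adjacency matrix $\Gamma$ and clique number $\omega$. Put $d=20p^3$, $\alpha=1+1/p$ and*
$$V_0=\begin{pmatrix}dI+\Gamma&d\mathbf 1\\ d\mathbf 1^\top&\alpha d^2\end{pmatrix},\qquad \Omega=dI+\Gamma-\tfrac1\alpha\mathbf 1\mathbf 1^\top,\qquad \mu=d-1+\frac{\omega}{p+1}.$$
*For $r=2$, the optimal value for $V_0$ lies in $\big[\,\|\Omega\|_F^2-\mu^2-20p^2,\ \|\Omega\|_F^2-\mu^2\,\big]$.*

### A.2 Comparison to Related Work

**Stationarity.** From Anonymous (2027) we take the strategy of adding constraints and comparing landscapes, as well as the use of balanced rescalings to bound stationary points. The inequality $\|WH\|_F\le\|V\|_F$ at FOSPs appears in Ho et al. (2011). The reduction of Anonymous (2027) applies to every non-negative matrix and every rank, and its conclusions are local. Ours needs fixed rank, random data and the level condition, and its conclusion is global. Zhang (2025) shows that non-negativity can create spurious local minima in low-rank recovery. Our theorem allows such minima and bounds the number of their classes above the threshold.

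**Global algorithms.** Reducing NMF to a polynomial system in few variables is the method of Arora et al. (2016) and Moitra (2013) for zero error. Arora et al. also treat noise. If the optimal relative error is at most $\epsilon$, they reach relative error $O(r^{1/4}\sqrt\epsilon)$, and they give robust algorithms under separability. These results do not compute the exact optimum of a noisy instance.

**Sources of techniques.** Searching over a few non-convex directions goes back at least to Vavasis (1992). Related searches give approximation schemes for orthogonal and projective NMF (Asteris et al., 2015; Bhaskara et al., 2025). Barvinok (1993) and Grigoriev & Pasechnik (2005) use the fact that stationarity equations become linear once a few quantities attached to quadratic forms are fixed. We use this idea in Step 4, but by itself it does not handle the $2^N$ possible zero patterns.

Smoothed analysis is due to Spielman & Teng (2004), and the principle that noise makes near-ties rare is central to Beier & Vöcking (2006). The maximal-volume pivots below follow Goreinov et al. (1997), and Lemma 5.1 adapts the interlacing argument of Nguyen et al. (2017). The reduction from CLIQUE is Vandaele's. For Case 2 we only locate his instances relative to the threshold and check that they tolerate noise.

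### A.3 Omitted Proofs

#### A.3.1 Proof of Lemma 4.5

Let $z^*=(W^*,H^*)$ and $s=\sigma_r(W^*H^*)$. Then $s\ge\sigma_{\rho+1}(V)+\gamma$. By Claim 4.3, both factors have Frobenius norm at most 1, so $\sigma_r(W^*),\sigma_r(H^*)\ge s\ge\gamma$.

**Pivots.** Choose $I$ to maximize $|\det W^*_I|$. By Cramer's rule, all entries of $W^*(W_I^*)^{-1}$ lie in $[-1,1]$, so this matrix has norm at most $\sqrt N$. Hence $\sigma_r(W^*_I)\ge\gamma/\sqrt N$. Choose $J$ for $H^*$ in the same way.

Put $\theta^*=\theta(z^*)$, which lies in $[-2,2]^\kappa$. By (5), $s\ge\|E\|+\gamma$. Theorem 2 then places the eigenvalues of $Q_{\theta^*}$ in $[\gamma^2,2]$.

**Rounding.** Let $\theta$ be a grid point within $h$ of $\theta^*$ in every entry. Each of the eight matrices in the signature changes by at most $\rho h$ in Frobenius norm. By (6) and $\|V\|,\|A\|,\|C\|\le1$,
$$\|Q_\theta-Q_{\theta^*}\|\le\rho h,\qquad |b_\theta-b_{\theta^*}|\le6\rho h .$$
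Since $\rho h\le\gamma^2/(72N)$, the triple $(I,J,\theta)$ is admissible.

**Stability.** Put $g^*=\frac12\nabla F(z^*)$ and $y=z_\theta-z^*$. By (7),
$$g_\theta-g^*=Q_\theta y+e,\qquad e:=(Q_\theta-Q_{\theta^*})z^*-(b_\theta-b_{\theta^*}).$$
As $|z^*|\le\sqrt2$, we have $|e|\le8\rho h$. Complementarity gives
$$\langle g_\theta-g^*,y\rangle=-\langle g_\theta,z^*\rangle-\langle g^*,z_\theta\rangle\le0 .$$
Thus $\frac{\gamma^2}2|y|^2\le\langle y,Q_\theta y\rangle\le|e||y|$, and so $|y|\le2|e|/\gamma^2$. Finally,
$$|u_\theta-u^*|\le4|y|+|e|\le9|e|/\gamma^2\le72\rho h/\gamma^2\le\eta.\qquad\square$$

#### A.3.2 Proof of Lemma 5.1

For each $i$, let $V^{(i)}$ be $V$ with row $i$ set to zero. Let $y_i$ be a unit eigenvector of $V^{(i)\top}V^{(i)}$ for the eigenvalue $\sigma_\rho(V^{(i)})^2$, chosen as a measurable function of $V^{(i)}$. Then $y_i$ is independent of the row $V_i$ and has an entry of absolute value at least $1/\sqrt m$. So $V_iy_i$ has density at most $\phi\sqrt m$, and
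$$\Pr\big[\,|V_iy_i|\le2\gamma\sqrt n\text{ for some }i\,\big]\le4\gamma\phi\,n\sqrt{nm}. \tag{10}$$

Almost surely $\sigma:=\sigma_\rho(V)>0$. Suppose that $\sigma-\sigma_{\rho+1}(V)<\gamma$. Take unit singular vectors $x,y$ with $Vy=\sigma x$ and $V^\top x=\sigma y$, and an index $i$ with $|x_i|\ge1/\sqrt n$. We have
$$V^\top V=V^{(i)\top}V^{(i)}+V_i^\top V_i .$$
By interlacing, $\sigma':=\sigma_\rho(V^{(i)})$ lies in $[\sigma_{\rho+1}(V),\sigma]$. Multiplying the identity by $y_i^\top$ on the left and by $y$ on the right gives
$$(\sigma^2-\sigma'^2)\,\langle y_i,y\rangle=(V_iy_i)\,\sigma x_i .$$
The left side has absolute value at most $2\sigma\gamma$. Hence $|V_iy_i|\le2\gamma\sqrt n$, and (10) completes the proof. $\square$

#### A.3.3 Proof of Theorem 1, Case 2

Use the notation of Fact A.4 with $p=n-1$, and put $\xi=1/(10pd)$. Obtain $V$ by adding to each entry of $V_0$ an independent variable that is uniform on $[0,\xi/n]$. Then $V\ge0$ and $\|V-V_0\|_F\le\xi$. Both the density bound $n/\xi$ and $\|V\|_F$ are $n^{O(1)}$.

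The diagonal entries of $\Omega$ equal $d-1/\alpha$, and its other entries lie in $[-1,1]$. Hence $\|\Omega\|_F^2\le pd^2$ and $\|\Omega-dI\|\le p$.

The quantities $\sqrt{\mathrm{OPT}}$ and $\sqrt{\mathrm{SVD}_2}$ are distances from the data to fixed sets, so they are 1-Lipschitz. At $V_0$ both are at most $\sqrt p\,d$. Passing to $V$ therefore changes each of $\mathrm{OPT}$ and $\mathrm{SVD}_2$ by at most $2\sqrt p\,d\,\xi+\xi^2\le1/4$.

**The optimum determines $\omega$.** Increasing $\omega$ by one increases $\mu^2$ by at least $2(d-1)/(p+1)\ge20p^2+1$. So the intervals in Fact A.4 for different values of $\omega$ are at distance at least 1 from one another. They are explicitly computable, and the optimal value for $V$ is within $1/4$ of exactly one of them.

**Minimizers are close to the threshold.** We have
$$V_0=U\begin{pmatrix}\Omega&0\\0&\alpha d^2\end{pmatrix}U^\top,\qquad U=\begin{pmatrix}I&\mathbf 1/(\alpha d)\\0&1\end{pmatrix}.$$
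So all $p+1$ eigenvalues of $V_0$ are at least $(1-\sqrt p/d)^2(d-p)\ge d-3p$. For $V_0$ this gives
$$\mathrm{OPT}-\mathrm{SVD}_2\le pd^2-(d-1)^2-(p-1)(d-3p)^2\le2d+6p(p-1)d\le6p^2d-1 .$$
For $V$, the same difference is at most $6p^2d$, and $\sigma_2(V)\ge d-3p-\xi\ge0.9d$. By (9), every global minimizer for $V$ satisfies
$$\sigma_2(V)-\sigma_2(WH)\le\sqrt{6p^2d}=d\sqrt{0.3/p}\le\frac{0.9\,d}{\sqrt{p+1}}\le\frac{\sigma_2(V)}{\sqrt n}.\qquad\square$$

#### A.3.4 Proof of Theorem 3

**Item 1.** By (9), every pair of loss at most $F_\rho$ has $\sigma_r(WH)\ge\sigma_\rho(V)$. So if $\mathrm{OPT}\le F_\rho$, Part II of Theorem 1 applies and the best listed loss equals $\mathrm{OPT}$. The converse holds because listed points are feasible.

**Item 2.** By Fact A.3, $\|\Xi\|\le2\tau(\sqrt n+\sqrt m)$ except with probability at most $e^{-(n+m)/2}$. Assume this bound. Then $\|V\|_F\le M:=M_0+3\tau(n+m)$.

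Let $X$ be the rank-$r$ truncated SVD of $V$ minus $W_0H_0$. It has rank at most $2r$, so
$$\mathrm{OPT}-\mathrm{SVD}_r\le\|\Xi\|_F^2-\|\Xi-X\|_F^2\le2\sqrt{2r}\,\|\Xi\|\,\|X\|_F-\|X\|_F^2\le2r\|\Xi\|^2 .$$
By Weyl's inequality,
$$\sigma_r(V)-\sigma_{r+1}(V)\ge\sigma_r(W_0H_0)-2\|\Xi\|\ge\sqrt{2r}\,\|\Xi\| .$$
Hence $\mathrm{OPT}\le F_{r+1}$. Apply item 1 and the Gaussian case of Theorem 1, with $\rho=r+1$ and $\phi=1/(\tau\sqrt{2\pi})$.

**Item 3.** Obtain $\tilde V$ by adding to each entry of $V$ an independent variable that is uniform on $[0,\epsilon/\sqrt{nm}]$. This changes $\sqrt{\mathrm{OPT}}$ and $\sqrt{\mathrm{SVD}_r}$ by at most $\epsilon$, and $\sigma_r-\sigma_\rho$ by at most $2\epsilon$. For $V$, all three quantities are at most 1. So $\mathrm{OPT}$ rises by at most $3\epsilon$, and $F_\rho$ falls by at most $2\epsilon+4\epsilon$. Therefore $\mathrm{OPT}\le F_\rho$ holds for $\tilde V$.

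Apply item 1 and Theorem 1 with $M=2$ and $\phi=\sqrt{nm}/\epsilon$. The resulting minimizer satisfies
$$\|V-WH\|_F\le\|\tilde V-WH\|_F+\epsilon\le\sqrt{\mathrm{OPT}}+2\epsilon,$$
where $\mathrm{OPT}$ refers to $V$. $\square$
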